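# The Speed and the Error Floor of the Time Constrained Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we retrain a learner on a set that doubles in each round, and a fixed fraction of the new examples are ones that the current model gets wrong. How quickly does the error fall, and how low can it get? This procedure is `TCTbase`, the version of the Time Constrained Teacher analyzed by Filho, Laber, Lazera and Molinaro. We study both questions for every class of finite VC dimension. We measure the best model ever built, in the worst case over distributions and empirical risk minimizers.

In the realizable case, an infinite class with finite star number reaches error $\varepsilon$ with $2^{\sqrt{2\sigma\log(1/\varepsilon)}}$ examples, and this is tight up to polylogarithmic factors. Here $\sigma\ge2$ is a combinatorial parameter that we introduce. With infinite star number, $\Omega(1/\varepsilon)$ examples are needed.

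Under noise the teacher can fail to converge, however small its fraction of wrong examples. Let $\eta$ be the optimal error. For thresholds, the worst-case error reached with *unlimited time* is $\eta\cdot2^{\sqrt{(2/3)\log(1/\eta)}}$. For every class with infinite star number it is $\sqrt\eta$. Both values are tight up to polylogarithmic factors.

## 1 Introduction

When labeled data is plentiful and training time is not, one has to decide which examples the learner gets to see. Filho et al. [9] formalize this as Time Constrained Learning. Their teacher `TCT` doubles the training set in each round and takes a fraction $\alpha$ of the new examples from the mistakes of the current model. It does well in their experiments.

They analyze a simplified version, `TCTbase`, when the learner is an empirical risk minimizer (ERM), and state three guarantees:

- On realizable instances it is at most a constant factor slower than training on one random batch.
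- On thresholds it reaches error $\varepsilon$ in time $2^{O(\sqrt{\log(1/\varepsilon)})}$.
- On noisy instances it loses at most an additive $\alpha/(1-\alpha)$ in error.

They prove no lower bounds for this teacher, which leaves the following question:

> *For which classes, and by how much, do the wrong examples help or hurt?*

### 1.1 Our contributions.

Fix $\alpha\in(0,1)$ and a class of finite VC dimension. The table describes the best hypothesis built by `TCTbase`, in the worst case over distributions and ERMs. Logarithms are in base 2, and $\approx$ hides factors polylogarithmic in $1/\varepsilon$ or $1/\eta$.

| Class | Examples needed for error $\varepsilon$ (realizable) | Error after unlimited time (optimal error $\eta$) |
|---|---|---|
| Finite | $O(1)$ | $\Theta(\eta)$ |
| Thresholds | $\approx2^{2\sqrt{\log(1/\varepsilon)}}$ | $\approx\eta\,2^{\sqrt{(2/3)\log(1/\eta)}}$ |
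| Infinite, finite star number | $\approx2^{\sqrt{2\sigma\log(1/\varepsilon)}}$ | $\eta\,2^{\Theta(\sqrt{\log(1/\eta)})}$ |
| Infinite star number | $\approx1/\varepsilon$ | $\approx\sqrt\eta$ |

Thus the almost exponential speedup extends to exactly the classes with finite star number, and it is not exponential for any infinite class. The constant in the exponent is determined by a new parameter, the *stack number* $\sigma$.

Our main construction concerns noise. For every fixed $\alpha$, `TCTbase` fails to give a constant-factor approximation even for thresholds. This happens with the ERM that returns the largest minimizing threshold, with the Bayes classifier in the class, and with vanishing noise rate at every point. The learner approaches the target from each side in turn and never reaches it.

We also make a correction. The speedup in [9] is stated for the *last* hypothesis, and in that form it fails for some ERMs. It is true for the best hypothesis. Finally, we show that using fewer wrong examples removes the error floor and keeps an almost exponential speedup.

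### 1.2 Related work.

The closest work is [9], whose theorem numbers we take from the arXiv version. Our realizable upper bound generalizes its argument that wrong examples shrink the uncertainty interval. That paper also simulates a six-point instance on which $\alpha=0.9$ usually keeps the learner away from the best classifier. This is a precursor of our noisy constructions.

Adding random violated constraints goes back to Clarkson [5]. Learning from random counterexamples is studied by Angluin and Dohrn [1], Głuch and Urbanke [10], and Braverman et al. [4]. These works design the learner, and [10] obtains polylogarithmic sample complexity for all VC classes using majority votes. Dasgupta et al. [7] design a teacher for black-box learners that keeps the teaching set small. Here the teacher is given and the learner is an arbitrary ERM.

Hanneke and Yang [11] introduced the star number to characterize active learning. Lemma 1 below uses the Ramsey argument of Li et al. [12]. Stacks combine star sets with the eluder sequences studied there.

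Biased sampling can make active learning inconsistent [6], and label noise can defeat boosting [8, 13]. We are not aware of earlier lower bounds of the kinds in the table.

## 2 The Teacher and the Stack Number

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. For a distribution $\mu$ on labeled examples, let $E_h=\{(x,y):h(x)\ne y\}$ and $\mathrm{err}(h)=\mu(E_h)$. We write $\mathrm{err}_S$ for the error on a multiset $S$. As in [9], we assume:

1. Examples from $\mu$ are unlimited.
2. Training on $m$ examples takes time $m^kf(m)$, where $k\ge1$ and $f$ is positive, non-decreasing and sublinear.
3. On input $S$, the learner returns a minimizer of $\mathrm{err}_S$ over $\mathcal H$.
4. Drawing and classifying examples is free.

> **Algorithm `TCTbase`.** Let $S_0$ be one example from $\mu$. For $i=0,1,2,\dots$:
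>
> 1. Train on $S_i$ and get $h_i$. Write $E_i=E_{h_i}$ and $e_i=\mu(E_i)$. Stop if $e_i=0$.
> 2. Draw $a_i=\lceil\alpha2^i\rceil$ *mined* examples from $\mu(\cdot\mid E_i)$ and $2^i-a_i$ *unbiased* examples from $\mu$.
> 3. Add them to $S_i$ to form $S_{i+1}$.

We record three observations.

- The set $S_i$ has $2^i$ examples, of which at least $(1-\alpha)2^i-i$ are unbiased. Finishing round $R$ takes between one and two times as long as training on $S_R$. It therefore suffices to count rounds.

- Errors can be estimated at no cost in time, and the full `TCT` selects its output using such estimates. We judge a run by its smallest $e_i$. Our lower bounds then hold for every rule that selects one of the $h_i$.

- For lower bounds we give a *script* that chooses a hypothesis from $S_i$. It may depend on $i=\log|S_i|$. The associated ERM returns the scripted hypothesis when that is a minimizer, and any minimizer otherwise. So it is enough to analyze the run that always follows the script, and to show that with high probability all its hypotheses are minimizers.

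Given $h^*\in\mathcal H$, we say that $h$ *flips* $x$ if $h(x)\ne h^*(x)$.

**Definition.** A *$(w,n)$-stack* consists of $h^*\in\mathcal H$, points $x_{t,a}$ and hypotheses $g_{t,a}\in\mathcal H$, for $t\in[n]$ and $a\in[w]$, with the following property. For all $t'\le t$, the hypothesis $g_{t,a}$ flips $x_{t',a'}$ if and only if $(t',a')=(t,a)$. We call $t$ the layer.

A $(w,1)$-stack is a *star*, and the *star number* $s$ is the supremum of such $w$ [11]. The *stack number* $\sigma$ is the supremum of the $w\ge0$ for which $(w,n)$-stacks exist for every $n$.

Clearly $\sigma\le s$. The hypotheses $g_{t,a}$ are distinct, so finite classes have $\sigma=0$.

**Example 1.** Consider thresholds, where $h(x)=1$ exactly when $x\ge v$. Flipped sets on the same side of $h^*$ are nested, so $s\le2$. Now put $h^*$ at $0$, let layer $t$ be $\{\pm(n+1-t)\}$, and let $g_{t,a}$ flip the stack points from $x_{t,a}$ to $0$. This is a $(2,n)$-stack, so $\sigma=s=2$. In contrast, intervals and halfplanes have $s=\infty$ [11].

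**Lemma 1.** *Let $\mathcal H$ be infinite with $s<\infty$. For every $N$ there are $N$ ordered points on which $\mathcal H$ realizes all $N+1$ threshold patterns, after the two label names are exchanged at some of the points. In particular, $\sigma\ge2$.*

*Proof.* Put $\mathcal H_0=\mathcal H$. Given an infinite $\mathcal H_{j-1}$, choose a point $x_j$ at which its members disagree. Let $\mathcal H_j$ be an infinite subclass with a common label at $x_j$, and let $g_j\in\mathcal H_{j-1}$ have the other label. After $M$ steps, take $h^*\in\mathcal H_M$. Then $g_j$ flips $x_j$ and no earlier point.

Color each pair $j<l$ according to whether $g_j$ flips $x_l$. A set colored entirely "no" is a star. By Ramsey's theorem, for large $M$ there is a set of size $N$ colored entirely "yes". Its hypotheses, together with $h^*$, give the threshold patterns. Example 1 then gives $\sigma\ge2$. ∎

## 3 Theoretical Analysis

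Fix $\alpha,\delta\in(0,1)$. Hidden constants may depend on $\mathcal H,\alpha,\delta$, and $\varepsilon,\eta$ are sufficiently small.

We use two standard bounds [2, 3]. For $m$ independent examples from any distribution, each of the following holds with probability at least $1-\delta'$, where $C_0$ is an absolute constant.

- **(V1)** Every $h\in\mathcal H$ with no mistake on the sample has error at most $C_0(d\log(2m)+\log(1/\delta'))/m$.
- **(V2)** The true and sample errors of every $h\in\mathcal H$ differ by at most $C_0\sqrt{(d+\log(1/\delta'))/m}$.

**A packing bound.** The next lemma is used both with and without noise.

**Lemma 2.** *Let $s<\infty$, and fix $C\ge1$ and $\gamma\in(0,1]$. Let $h^*,h_0,\dots,h_R\in\mathcal H$, let $D_j$ be the set flipped by $h_j$, and let $P$ be a distribution on $\mathcal X$. Suppose that $L\ge2$, that $P(D_j)\ge2^{-L}$ for all $j$, and that*
$$P(D_i\cap D_j)\le C(R+1)2^{-\gamma j}P(D_j)\qquad\text{for all }j<i.$$
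*Then $R\le\sqrt{2\sigma L/\gamma}+O(\log L)$. If $\sigma=0$, then $R=O(1)$. The constants depend only on $\mathcal H,C,\gamma$.*

*Proof.* Assume $R\ge1$. Put $b=\log(2C(R+1)^2)$ and $\ell_j=\log(1/P(D_j))$. Assign to $j$ the possibly empty interval
$$J_j=[\ell_j,\ \ell_j+\gamma j-b]\subseteq[0,L+R],$$
and let $F(z)=\{j:z\in J_j\}$. These sets have three properties.

- If $j\in F(z)$, then $P(D_j)\ge2^{-z}$.
- If $j<i$ are both in $F(z)$, then $P(D_i\cap D_j)\le C(R+1)2^{-z-b}=2^{-z}/(2R+2)$.
- If $i\in F(z')$ and $z'\ge z+R$, then $\ell_i\ge z+b$, so $P(D_i)\le2^{-z}/(2R+2)$.

Take $z_1<\dots<z_n$ with gaps at least $R$, and take $j\in F(z_t)$. The other sets indexed by $F(z_t)\cup\dots\cup F(z_n)$ cover at most half the mass of $D_j$. Hence $D_j$ has a point outside all of them. If every $F(z_t)$ has at least $w$ elements, these points and their hypotheses give a $(w,n)$-stack.

Taking $n=1$ shows that $|F(z)|\le s$ for all $z$. Next, choose $n_0$ such that $\mathcal H$ has no $(\sigma+1,n_0)$-stack. The set $\{z:|F(z)|>\sigma\}$ contains no $n_0$ points at pairwise distance at least $R$, so its Lebesgue measure is at most $2n_0R$. Therefore
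$$\frac{\gamma R^2}{2}-b(R+1)\le\sum_j|J_j|=\int|F(z)|\,dz\le\sigma(L+R)+2sn_0R.$$
It follows that $R\le\sqrt{2\sigma L/\gamma}+O(\log(R+1))$, which gives both conclusions. ∎

**The exact speedup.** Let $R(\varepsilon)$ be the least $R$ such that, for every realizable $\mu$ and every ERM, $\min_{i\le R}e_i\le\varepsilon$ with probability at least $1-\delta$.

**Theorem 1.** *Let $L=\log(1/\varepsilon)$.*

*(a) If $\mathcal H$ is finite, then $R(\varepsilon)\le|\mathcal H|-1$.*

*(b) If $\mathcal H$ is infinite and $s<\infty$, then $R(\varepsilon)=\sqrt{2\sigma L}\pm O(\log L)$.*

*(c) If $s=\infty$, then $L-O(1)\le R(\varepsilon)\le L+O(\log L)$.*

*Proof.* (a) A hypothesis with positive error receives a counterexample, so it is never returned again.

(b) For the upper bound, apply (V1) to the examples mined in round $j$, conditionally on the past, with $\delta'=\delta2^{-j-1}$. All later hypotheses are consistent with these examples. So, for a constant $C$, with probability at least $1-\delta$ we have
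$$\mu(E_i\cap E_j)\le C(j+1)2^{-j}e_j\qquad\text{for all }j<i.\tag{1}$$
If also $e_0,\dots,e_R>\varepsilon$, then Lemma 2 with $\gamma=1$ gives $R\le\sqrt{2\sigma L}+O(\log L)$.

For the lower bound, take a $(\sigma,n+1)$-stack with layers numbered $0,\dots,n$. Give each point of layer $t\ge1$ mass $p_t$, where
$$p_1=2^{-\sigma n}/n^2,\qquad p_{t+1}=p_t\,2^{-\sigma t}/n^2.$$
Put the remaining mass on $x_{0,1}$, and label by $h^*$. The script returns $g_{t,a}$ in round $\sigma(t-1)+a-1$. Its errors in rounds $0,\dots,\sigma n-1$ are at least $p_n$.

These rounds use fewer than $2^{\sigma n}$ unbiased examples. Each differs from $x_{0,1}$ with probability at most $2\sigma p_1$. The rounds of layer $t$ mine fewer than $2^{\sigma t}$ examples. One mined from $g_{t,a}$ differs from $x_{t,a}$ with probability at most $2\sigma p_{t+1}/p_t$.

With probability $1-O(1/n)$ none of these events occurs. Each $S_i$ then contains only $x_{0,1}$ and the points of earlier rounds, so the scripted hypothesis is consistent with it. Thus $R(\varepsilon)\ge\sigma n$ whenever $n$ is large and $p_n>\varepsilon$. Since $\log(1/p_n)=\sigma n^2/2+O(n\log n)$, we can take $n=\sqrt{2L/\sigma}-O(\log L)$.

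(c) The upper bound follows from (V1) applied to the unbiased examples. For the lower bound, suppose $\varepsilon2^{R+2}<1-\delta$. Take a star with points $x^\circ,x_0,\dots,x_R$, labeled by $h^*$. Give each $x_i$ mass $2\varepsilon$, and give $x^\circ$ the rest. In round $i$ the script flips only $x_i$ among these points. This is consistent unless $x_i$ is an unbiased example in $S_i$. The probability that this happens for some $i$ is at most $\varepsilon2^{R+2}$. Hence $R(\varepsilon)>R$. ∎

**The last hypothesis is not enough.** In [9], `TCTbase` returns the last hypothesis built before the deadline.

**Proposition 1.** *There is a single deterministic ERM for thresholds with the following property. For every $R$, there is a realizable distribution on which $e_R\ge2^{-R-3}$ with probability at least $3/4$.*

*Proof.* Consider a realizable sample contained in $[R,R+1)$, for an integer $R\ge0$. Let $a$ be its largest negative point, or $R$ if there is none. Let $b$ be its smallest positive point, or $R+1$ if there is none. The learner returns the threshold $b$ if the sample has fewer than $2^R$ examples, and $\min\{b,a+2^{-R-3}\}$ otherwise. On all other samples it returns a fixed minimizer.

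Let $\mu$ be uniform on $[R,R+1)$, with target $v^*=R+1/2$. Before round $R$, almost surely all errors are positive and all mined examples have label $1$. With probability at least $3/4$, no unbiased example of $S_R$ lies in $[v^*-2^{-R-2},v^*)$. The threshold in round $R$ is then at most $v^*-2^{-R-3}$. ∎

For $\delta<3/4$, returning the last hypothesis therefore requires time $\Omega(\varepsilon^{-k})$. This contradicts Theorem 2 of [9] as stated. Its proof uses the final error to bound the uncertainty on both sides of $v^*$ from below, although that error lies on only one side. Theorem 1(b) restores the conclusion for the best hypothesis.

**The error floor.** We now allow noise and remove the deadline. Let $\Phi(\eta)$ be the supremum of the values $v$ such that $\Pr(\inf_ie_i\ge v)\ge1/2$, for some ERM and some $\mu$ that admits an $h^*\in\mathcal H$ with $\mathrm{err}(h^*)\le\eta$. For comparison, the error of training on growing random batches converges to the optimum.

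**Theorem 2.** *Let $L=\log(1/\eta)$.*

*(a) If $\mathcal H$ is finite, then $\Phi(\eta)=\Theta(\eta)$.*

*(b) If $\mathcal H$ is infinite and $s<\infty$, then*
$$\sqrt{2L/3}-O(\log L)\ \le\ \log\frac{\Phi(\eta)}\eta\ \le\ \sqrt{2\sigma L}+O(\log L).$$
*For thresholds the upper bound improves to $\sqrt{2L/3}+O(1)$, and the lower bound holds for the ERM that returns the largest minimizing threshold whenever one exists.*

*(c) If $s=\infty$, then $\sqrt\eta/L^2\le\Phi(\eta)\le\eta+\sqrt{\alpha\eta/(1-\alpha)}$. This upper bound holds for every $\mathcal H$.*

*The upper bounds on $\inf_ie_i$ hold almost surely. The lower bounds hold with probability $1-o(1)$ as $\eta\to0$, on instances where the label at each point differs from $h^*$ with probability $o(1)$.*

The lower bound in (a) follows from a single point whose label is reversed with probability $\eta$. The other lower bounds are proved in Appendix A. The idea for (b) is as follows. While the learner approaches the target from the right, all examples mined on the left are mislabeled. We choose the masses so that these become the majority just before the learner arrives. It then jumps far to the left, and the two sides exchange roles.

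*Proof of the upper bounds.* Let $e=\inf_ie_i$ and $K=e/\eta$. We may assume $K>1$. Apply (V2) with $\delta'=2^{-j-1}$ to the batch mined in round $j$ and to the unbiased part of $S_j$. By the Borel–Cantelli lemma, almost surely and uniformly in $h$,
$$\mathrm{err}_{S_i}(h)=(1-\alpha)\mathrm{err}(h)+\alpha\sum_{j<i}2^{j-i}\frac{\mu(E_h\cap E_j)}{e_j}+o(1)\qquad(i\to\infty).$$
Put $\omega_i=\eta\sum_{j<i}2^{j-i}/e_j$, so that $\eta/2\le\omega_i\le1/K$ for $i\ge1$. Since $\mathrm{err}_{S_i}(h_i)\le\mathrm{err}_{S_i}(h^*)$,
$$(1-\alpha)(e_i-\eta)+\alpha\sum_{j<i}2^{j-i}\frac{\mu(E_i\cap E_j)}{e_j}\le\alpha\omega_i+o(1).\tag{2}$$
Dropping the sum gives $(e-\eta)^2\le e(e-\eta)\le\alpha\eta/(1-\alpha)$. This proves the bound in (c).

For the remaining bounds we may assume $K\ge64$. Put $\kappa=\log K$. Every term on the left of (2) is non-negative. Hence there is an $i_0$ such that $\mu(E_i\cap E_j)\le2^{i-j+1}\omega_ie_j$ whenever $i_0\le j<i$.

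Let $P$ be the marginal of $\mu$ on $\mathcal X$, let $D_j$ be the set flipped by $h_j$, and let $q_j=P(D_j)$. Then
$$|q_j-e_j|\le\eta,\qquad P(D_i\cap D_j)\le\mu(E_i\cap E_j)+\eta.$$
In particular, $\frac34e_j\le q_j\le2e_j$ and $q_j\ge32\eta$. The definition of $\omega_i$ also gives $\eta\le2^{i-j}\omega_ie_j$. Combining these facts,
$$P(D_i\cap D_j)\le2^{i-j+2}\omega_iq_j\qquad(i_0\le j<i).\tag{3}$$

Take $R=\lfloor\kappa\rfloor$ and renumber rounds $i_0,\dots,i_0+R$ as $0,\dots,R$. Since $\omega_i\le1/K$, inequality (3) gives $P(D_i\cap D_j)\le4\cdot2^{-j}q_j$. Lemma 2 now gives (a) and the general bound in (b).

For thresholds, each $D_j$ lies on one side of the target, and sets on the same side are nested. Put $n=\lfloor\kappa\rfloor-3$. Suppose that rounds $j$ and $i$ use the same side and $i_0\le j<i\le j+n$. Then (3) gives $\min\{q_i,q_j\}\le q_j/2$, so
$$q_i=P(D_i\cap D_j)\le q_j/2.$$
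Some side is used infinitely often, and the $q_j$ are bounded below. So two successive uses of that side after round $i_0$ are more than $n$ rounds apart. Between them are $n$ consecutive rounds on the other side.

Renumber these rounds $1,\dots,n$. Then $q_1>\dots>q_n$, and for $1\le t<n$,
$$\omega_{t+1}=2^{-t}\omega_1+\eta\sum_{u=1}^t\frac{2^{u-t-1}}{e_u}\le\frac{2^{-t}}K+\frac{2\eta}{q_t}.$$
By (3), $q_{t+1}\le8\omega_{t+1}q_t\le2^{3-t-\kappa}q_t+16\eta$. Since $q_{t+1}\ge32\eta$, this gives $q_{t+1}\le2^{4-t-\kappa}q_t$. Hence
$$L\ge\log\frac{q_1}{q_n}\ge\sum_{t=1}^{n-1}(\kappa+t-4)=\frac32\kappa^2-O(\kappa),$$
and so $\kappa\le\sqrt{2L/3}+O(1)$. ∎

**Removing the floor.** The floor comes from keeping the mined fraction constant. The speedup needs far fewer mined examples.

**Proposition 2.** *Run `TCTbase` with $a_i=\lceil2^{i/2}\rceil$ and any ERM.*

*(a) If $s<\infty$ and $\mu$ is realizable, then with probability at least $1-\delta$ it builds a hypothesis of error at most $\varepsilon$ within $2\sqrt{\sigma\log(1/\varepsilon)}+O(\log\log(1/\varepsilon))$ rounds.*

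*(b) For every $\mathcal H$, $\mu$ and $i$, with probability at least $1-\delta$ it has already stopped or $e_i\le\inf_{h\in\mathcal H}\mathrm{err}(h)+O(2^{-i/2})$.*

*Proof.* For (a), inequality (1) holds with $2^{-j/2}$ in place of $2^{-j}$, and we apply Lemma 2 with $\gamma=1/2$. For (b), only an $O(2^{-i/2})$ fraction of $S_i$ is mined. So $h_i$ minimizes the error on the unbiased part up to $O(2^{-i/2})$, and (V2) applies. ∎

## 4 Concluding Remarks

The star number decides both whether `TCTbase` has an almost exponential speedup and whether its worst-case error floor is $\eta^{1-o(1)}$ or $\eta^{1/2+o(1)}$. Two gaps remain: the constant in Theorem 2(b) for classes other than thresholds, and the logarithmic factor in Theorem 2(c).

Like the theory in [9], our results concern `TCTbase` with exact ERMs. It would be interesting to test whether a decreasing mined fraction, as in Proposition 2, also improves the full `TCT`.

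## References

[1] D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[4] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[5] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[6] S. Dasgupta. Two faces of active learning. *Theoretical Computer Science*, 2011.

[7] S. Dasgupta, D. Hsu, S. Poulis and X. Zhu. Teaching a black-box learner. *ICML*, 2019.

[8] T. Dietterich. An experimental comparison of three methods for constructing ensembles of decision trees. *Machine Learning*, 2000.

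[9] S. Filho, E. Laber, P. Lazera and M. Molinaro. Time-constrained learning. arXiv:2202.01913, 2022. Journal version: *Pattern Recognition* 142:109672, 2023.

[10] G. Głuch and R. Urbanke. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.

[11] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[12] G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

[13] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

## A Proofs of Section 3

Call an example *clean* if its label agrees with $h^*$, and *noisy* otherwise. A round that flips $x$ can mine only clean copies of $x$. A round that does not flip $x$ can mine only noisy copies.

### A.1 The lower bound in Theorem 2(b)

We work with thresholds, and show that with high probability every scripted hypothesis minimizes the sample error among *all* functions. By Lemma 1, the construction then transfers to every infinite class with $s<\infty$.

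**The instance.** Let $n$ be large, and put
$$B=16/\alpha,\qquad\rho=1/(3nB^2),\qquad\tau=\lceil3\log n\rceil.$$
For $u\in\{0,\dots,n-1\}$, let $\theta_u=1/B$ if $u<n/2$, and $\theta_u=B$ otherwise. For large $n$,
$$2^{u-n+1}\le\theta_u/B,\qquad B^{-2}\le\theta_u/B,\qquad2^u\ge B\theta_u.\tag{4}$$
Choose any $0<c_0\le2^{-n(\tau+3)}$, and define
$$c_{u+1}=\rho\,2^{-n-u}c_u,\qquad\nu_u=\theta_u2^{-n}c_{n-1}.$$
The target $h^*$ has threshold $0$. The distribution is supported on the following points:

- $x_u^\pm=\pm(n-u)$ for $0\le u<n$, each with clean mass $c_u$ and noisy mass $\nu_u$;
- $y_j=n+\tau-j$ for $0\le j<\tau$, with clean mass $2^{-n(j+1)}$;
- $x^\circ=n+\tau+1$, with all the remaining mass, which is clean.

The noise rate at every point is at most $B2^{-n}$, and
$$\mathrm{err}(h^*)=2\sum_u\nu_u\le2nB2^{-n}c_{n-1}.\tag{5}$$

**The script.** In round $j<\tau$, flip the support points in $(0,y_j]$. Write each later round as $i=\tau+pn+t$, with *phase* $p\ge0$ and *step* $0\le t<n$. In that round, flip $\{x_u^+:u\ge t\}$ if $p$ is even, and $\{x_u^-:u\ge t\}$ if $p$ is odd.

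The error at step $t$ lies in $[c_t,2c_t]$. Every scripted error is at least $c_{n-1}$.

An unbiased example differs from $x^\circ$ with probability $O(2^{-n})$. An example mined in round $j<\tau$ differs from $y_j$ with probability $O(2^{-n})$. So with probability $1-O(2^{\tau-n})$, for each $j\le\tau$ the points occurring in $S_j$ are exactly $x^\circ,y_0,\dots,y_{j-1}$. The script is then consistent in the first $\tau$ rounds.

We condition on this event. In the scripted run all draws are independent, so the later draws are unaffected.

**Claim 1.** *Let $i=\tau+pn+t$ and $Q=2^{\tau+(p-1)n}$. Let $C$ and $W$ be the expected numbers of clean and noisy copies of a point $x=x_u^\pm$ in $S_i$.*

1. *In all cases, $W\le2\theta_uQ$.*
2. *If round $i$ flips $x$, then $C\le\alpha\theta_uQ/8$. If also $p\ge1$, then $W\ge\alpha\theta_uQ/4$.*
3. *If round $i$ does not flip $x$ and $p\ge1$, then $C\ge8\theta_uQ$.*

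*Proof.* Consider step $r$ of phase $p'$. If it flips $x$, the expected number of clean copies that it mines is between $\alpha/2$ and $1$ times
$$2^{\tau+p'n+r}\,c_u/c_r.$$
If it does not flip $x$, the same holds for noisy copies, with $\nu_u$ in place of $c_u$.

For $r<u$ we have $2^rc_u/c_r\le\rho2^{-n}$. Also $2^ic_u\le2^{2n}Qc_0\le n\rho Q$. Hence, for every $u$,
$$2^ic_u+\sum_{p'\le p}\sum_{r<u}2^{\tau+p'n+r}\frac{c_u}{c_r}\le3n\rho Q=\frac Q{B^2}.\tag{6}$$

*Item 1.* Apply (6) at level $n-1$. It shows that the unbiased examples and the steps $r<n-1$ contribute at most $\theta_u2^{-n}Q/B^2$ to $W$. Step $n-1$ has occurred only in phases $p'\le p-1$. These steps contribute at most $\theta_u\sum_{p'\le p-1}2^{\tau+p'n-1}\le\theta_uQ$.

*Item 2.* Here $u\ge t$, and $x$ is flipped only at steps $r\le u$ of phases with the parity of $p$. By (6), the unbiased examples and the steps $r<u$ contribute at most $Q/B^2$ to $C$. Step $u$ has occurred on this side only in phases $p'\le p-2$, and these steps contribute at most $2^{u-n+1}Q$. By (4),
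$$C\le2\theta_uQ/B=\alpha\theta_uQ/8.$$
If $p\ge1$, the last step of phase $p-1$ did not flip $x$. It contributes at least $\alpha\theta_uQ/4$ to $W$.

*Item 3.* The point $x$ was already flipped at step $u$ of phase $p$ or of phase $p-1$. By (4), $C\ge\frac\alpha22^uQ\ge8\theta_uQ$. ∎

**Phase 0.** Here $Q=2^{\tau-n}$. Apply Claim 1, Markov's inequality and a union bound. With probability $1-O(n^22^{\tau-n})$, no training set in this phase contains a noisy example or a copy of a currently flipped point. The scripted hypotheses then make no training mistakes.

**Later phases.** Fix a round in a phase $p\ge1$ and a point $x_u^\pm$. Let $M$ be the expected number of its copies that carry the scripted label. By Claim 1, $M\ge\alpha Q/(4B)$, and the other label has expected count at most $M/2$.

The difference of the two counts is a sum of independent $\{-1,0,1\}$-valued variables. Its mean is at least $M/2$ and its variance is at most $3M/2$. By Chebyshev's inequality, it is positive except with probability $6/M$. Summing over points, steps and phases, the total failure probability is
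$$O\Big(n^2\sum_{p\ge1}2^{-\tau-(p-1)n}\Big)=O(1/n).$$
The points $x^\circ$ and $y_j$ occur in the sample, have only clean copies, and are not flipped. So in every round of every phase $p\ge1$, the scripted hypothesis takes the strict majority label at every support point. It is therefore the unique minimizer on the support.

**The largest minimizing threshold.** Ties can matter only before phase 1. During that time, the smallest positive example is $x^\circ$ in round $0$, and afterwards it is the largest support point flipped in the previous round. The largest consistent threshold sits at this example and agrees with the script on the support. So this ERM follows the script too.

**Parameters.** With the largest allowed $c_0$,
$$\log\frac1{\mathrm{err}(h^*)}=\sum_{u=0}^{n-2}(n+u)+O(n\log n)=\frac32n^2+O(n\log n).$$
Choose $n=\sqrt{2L/3}-O(\log L)$ so that this quantity is at most $L$. Then decrease $c_0$ until $\mathrm{err}(h^*)=\eta$. By (5), with probability $1-O(1/n)$,
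$$\inf_ie_i\ge c_{n-1}\ge\frac{\eta\,2^n}{2nB}=\eta\,2^{\sqrt{2L/3}-O(\log L)}.\qquad∎$$

### A.2 The lower bound in Theorem 2(c)

Put
$$n=\lceil L\rceil,\qquad N=dn+1,\qquad M=(2N)^{d+1},\qquad c=\sqrt\eta/L^2.$$

**The instance.** Take a star with $M$ points, centered at $h^*$. By Sauer's lemma [2], the members of $\mathcal H$ flip at most $(2M)^d$ distinct subsets of it. A fixed subset with more than $d$ points lies inside a uniformly random $N$-subset with probability at most $(N/M)^{d+1}$. Since $(2M)^d(N/M)^{d+1}<1$, some $N$-subset $A$ contains none of the flipped subsets with more than $d$ points.

Call the star points outside $A$ *guards*. A hypothesis that flips no guard flips at most $d$ points of $A$.

Give each point of $A$ clean mass $c$ and noisy mass $\eta/N$. The guards have clean labels and share the remaining mass equally, so each has mass at least $1/(2M)$. Then $\mathrm{err}(h^*)=\eta$, and the noise rate is $o(1)$ at every point.

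**The script.** Call $h\in\mathcal H$ *admissible* if it flips no guard and at least one point of $A$. Its error then lies in $[c,(d+1)c]$. The script returns an admissible hypothesis with the fewest training mistakes.

Let $Z_i$ be the number of noisy examples in $S_i$, and consider two events:

- $\mathcal G_i$: every guard occurs at least $Z_i$ times in $S_i$;
- $\mathcal F_i$: some $x\in A$ has at least as many noisy copies as clean copies in $S_i$.

Under $\mathcal F_i$, the star hypothesis for $x$ is admissible and makes at most $Z_i$ mistakes. An inadmissible hypothesis either flips a guard or agrees with $h^*$ on the support, so under $\mathcal G_i$ it makes at least $Z_i$ mistakes. When both events hold, the scripted hypothesis is therefore a minimizer. The next two claims complete the proof.

**Claim 2.** *With probability $1-o(1)$, all the events $\mathcal G_i$ hold.*

*Proof.* Given the past, each example is noisy with probability at most $\eta/c=\sqrt\eta L^2$. So with probability $1-o(1)$, we have $Z_i=0$ whenever $2^i\le\eta^{-1/4}$.

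For later rounds, put $\zeta_i=(1-\alpha)2^i/(8M)$. The number of unbiased copies of each guard is binomial with mean at least $2\zeta_i$. The variable $Z_i$ is stochastically dominated by a binomial with mean $2^i\eta/c\le\zeta_i/2$. By Chebyshev's inequality, each of these counts falls on the wrong side of $\zeta_i$ with probability $O(1/\zeta_i)$. Summing over guards and rounds gives $O(M^2\eta^{1/4})=o(1)$. ∎

**Claim 3.** *With probability $1-o(1)$, all the events $\mathcal F_i$ hold.*

*Proof.* The at most $n$ rounds immediately preceding round $i$ flip at most $dn<N$ points of $A$. Let $x$ be the first point of $A$, in a fixed order, that none of them flips. This choice is determined before round $i-1$ draws its examples. The number of mined clean copies of $x$ in $S_i$ is at most $2^{i-n}\le2^i\eta$, and it is zero if $i\le n$.

First consider the rounds with $2^ic\le L^{-3/2}$. They all have $i\le n$. With probability $1-O(NL^{-3/2})=1-o(1)$, their training sets contain no unbiased clean copy of any point of $A$. Then $x$ has no clean copies, so $\mathcal F_i$ holds.

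Now consider a later round. Conditionally on the past, the number of noisy copies of $x$ mined in round $i-1$ is binomial with mean at least
$$\lambda_i=\frac{\alpha2^{i-1}\eta}{N(d+1)c}=\Theta(2^icL^3)=\Omega(L^{3/2}).$$
By Chebyshev's inequality, this number is at least $\lambda_i/2$ except with probability $4/\lambda_i$.

For each point of $A$, the number of unbiased clean copies is binomial with mean at most $2^ic\le\lambda_i/8$. All $N$ of these numbers are at most $\lambda_i/4$ except with probability $O(N/\lambda_i)$. Also $2^i\eta\le\lambda_i/4$. So $\mathcal F_i$ fails with probability $O(N/\lambda_i)$. Since $\lambda_i$ doubles in each round, these probabilities sum to $O(NL^{-3/2})=o(1)$. ∎

With probability $1-o(1)$, the ERM therefore follows the script forever, and $\inf_ie_i\ge c=\sqrt\eta/L^2$. ∎
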